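# A Full-Budget (1 − 1/e − ε)-Approximation for Monotone Submodular Maximization under Routing Costs with Bounded Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile sensing and door-to-door marketing call for maximizing a monotone submodular function under a budget on the cost of a route. For $\alpha$-submodular costs of curvature $\kappa$, Zhang and Vorobeychik (2016) guarantee a $\frac12(1-1/e)$ fraction of the optimum for a *reduced* budget. We show that routing costs with $\gamma=\alpha(1-\kappa)>0$ require no reduction. For tours from a depot, a deterministic batch cost-benefit algorithm obtains a $1-1/e-\varepsilon$ fraction of the optimum for the *full* budget. It runs in time $n^{O(1+\Lambda/\varepsilon)}$, where $\Lambda=(1-\gamma)/\gamma$, which is polynomial for fixed $\gamma$ and $\varepsilon$. In the value-oracle model, the term $\Lambda/\varepsilon$ in the exponent is necessary for $\varepsilon\le 1/50$, even on trees of depth two. For general costs with fixed $\alpha$ and $0\le\kappa<1$, available only through an oracle, we determine the exact trade-off between value and budget. With an exact cost oracle, the best full-budget ratio for polynomially many queries is $1-e^{-\alpha^2(1-\kappa)}$.

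## Introduction

Under an additive budget, a monotone submodular function can be maximized to within $1-1/e$ (Sviridenko 2004), and polynomially many queries cannot do better (Nemhauser and Wolsey 1978). Travel costs are not additive. A robot that has already driven to a remote district can take a second measurement there at a discount. We ask how much such discounts cost in approximation quality.

Zhang and Vorobeychik (2016) gave an answer with their generalized cost-benefit (GCB) algorithm. Write $\mathrm{OPT}(B)$ for the best value within budget $B$, and $K_c$ for the largest size of a feasible set. Suppose the cost is $\alpha$-submodular, has curvature $\kappa$, and is evaluated through an $\alpha$-submodular $\psi$-approximation. Their main theorem states that GCB returns a feasible $X$ with

$$f(X)\ \ge\ \tfrac12(1-1/e)\;\mathrm{OPT}\!\left(\frac{\alpha\,\big(1+\alpha^2(K_c-1)(1-\kappa)\big)}{\psi K_c}\,B\right).\tag{1}$$

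The factor $\frac12$ can be removed by standard enumeration. The reduced budget, about $\alpha^3(1-\kappa)B/\psi$ for large $K_c$, is a more serious loss. We show that a loss of this kind is unavoidable when the cost is an oracle. For routes with $\alpha>0$ and $\kappa<1$, however, all three parameters can be removed from the guarantee.

The reason is structural. Deleting an $\varepsilon$ fraction of the value of an optimal tour frees enough budget to split the remainder into short round trips from the depot. Short trips can be priced exactly, and their prices add up.

With $\gamma=\alpha(1-\kappa)$ and $\Lambda=(1-\gamma)/\gamma$, our results are:

1. for depot routing costs with $\gamma>0$, directed or undirected, a feasible solution of value $(1-1/e-\varepsilon)\mathrm{OPT}(B)$ in time $n^{O(1+\Lambda/\varepsilon)}$ (Theorem 1), and a query lower bound showing that the exponent must grow linearly in $\Lambda/\varepsilon$ for $\varepsilon\le1/50$ (Theorem 4);
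2. for undirected depot routing costs with $\kappa<1$ and no assumption on $\alpha$, value $(1-1/e)\mathrm{OPT}(B/(1+\varepsilon))$ in polynomial time for fixed $\kappa$ and $\varepsilon$ (Theorem 2);
3. in the general setting of (1), value $(1-e^{-\alpha\gamma/\beta})\mathrm{OPT}(\beta B/\psi)$ in polynomial time for each fixed $\beta\in(0,1]$, and a matching oracle lower bound for fixed $\alpha$ and $\kappa\in[0,1)$ (Theorems 3 and 5).

## Related Work

Iyer and Bilmes (2013) studied submodular cost constraints, giving curvature-dependent guarantees and hardness results that match up to logarithmic factors. After (1), Qian et al. (2017) and Bian et al. (2020) treated non-submodular objectives and evolutionary algorithms. For submodular objectives they retain the factor $\frac12(1-1/e)$ and a reduced budget. Lin and Tseng (2023) improve the benchmark using tree-structured routes. Padmanabhan et al. (2023) obtain $1-1/e$ up to a data-dependent additive error. For supermodular costs, Srivastava and Teng (2026) prove greedy bounds with the same exponential form as our Theorem 3(b), allowing the budget to be exceeded.

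Without a curvature assumption, the routing problem is submodular orienteering. Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation and nearly logarithmic hardness. Following Rohwedder and Zenklusen (2026) and Rohwedder (2026), Belgi and Nutov (2026) obtained a polynomial-time $O(\log k)$-approximation, where $k$ is the number of vertices on an optimal walk. That result applies for every $\gamma$, whereas ours gives a constant ratio when $\gamma$ is bounded away from zero. The closest algorithmic work is that of Cervenjak et al. (2026) on connected submodular maximization. They greedily combine subtrees whose size is governed by the radius of the optimum, losing constant factors in value and size. Our decomposition loses only $\varepsilon$ in value and keeps the budget.

Several of our tools are classical. Seed enumeration is due to Khuller, Moss, and Naor (1999) and Sviridenko (2004), and Lemmas 1 and 2 adapt their analysis. Lemma 3 combines shifting (Hochbaum and Maass 1985) with a charging argument in the style of linear grouping (Fernandez de la Vega and Lueker 1981). Lemma 4 uses tour partitioning (Haimovich and Rinnooy Kan 1985) and the savings of Clarke and Wright (1964). Our lower bounds build on the hidden sets of Nemhauser and Wolsey (1978) and Svitkina and Fleischer (2011), and control curvature with an additive term as in Iyer, Jegelka, and Bilmes (2013).

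## Problem Statement

Let $V$ be a set of $n$ sites, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone, submodular, and given by a value oracle. Without loss of generality $f(\emptyset)=0$. For any set function we write $f(T\mid S)=f(S\cup T)-f(S)$.

The cost $c$ is monotone, with $c(\emptyset)=0$ and $c(j)>0$ for each $j\in V$. A set $S$ is *feasible* if $c(S)\le B$, and we assume that some nonempty set is feasible. Define

$$\mathrm{OPT}(B)=\max\{f(S):c(S)\le B\},\qquad \sigma(S)=\sum_{j\in S}c(j).$$

For a *routing cost*, the sites and a depot $r$ are nodes of a given graph, which may be directed and may contain other way points. Edge lengths and visit costs $w_j$ are nonnegative, and the shortest-path distances $d$ are finite. Then

$$c(S)=\sum_{j\in S}w_j+\min\big[d(r,j_1)+d(j_1,j_2)+\dots+d(j_k,r)\big],$$

where the minimum is over orderings $j_1,\dots,j_k$ of $S$. Such a cost is monotone and satisfies $c(S\cup T)\le c(S)+c(T)$. Routes without a depot are treated in the Appendix.

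For an *oracle cost*, we can only query a function $\hat c$ with $c\le\hat c\le\psi c$. Running times count queries and arithmetic operations, after any shortest-path computation.

## Batch Cost-Benefit Algorithm

The batch cost-benefit (BCB) algorithm has integer parameters $q\ge1$ and $g\ge3$. A *batch* is a nonempty set of at most $q$ sites. A *seed* is a set $H$ with $|H|\le gq$ and $\hat c(H)\le B$. Adding a batch $T$ to the current set $G$ is charged a price $p(T\mid G)$, chosen in one of two ways.

- **Routing mode.** Put $\hat c=c$ and $p(T\mid G)=c(T)$. Costs are needed only for sets of at most $gq$ sites, and are computed exactly by trying all orderings.
- **Oracle mode.** Put $q=1$ and $p(j\mid G)=\max\{0,\hat c(j\mid G)\}$.

```
for each seed H do
    Pool(H) := { batches T : f(T | H) ≤ f(H)/g }
    G := H;  s := ĉ(H)
    while some T in Pool(H) has f(T | G) > 0 do
        among these, let U minimize p(U | G) / f(U | G)
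        if s + p(U | G) > B then leave the while loop
        s := s + p(U | G);  G := G ∪ U
    record G
return a recorded set X of largest value
```
**Algorithm 1:** Batch cost-benefit algorithm.

Both modes maintain $c(G)\le\hat c(G)\le s\le B$, so $X$ is feasible. Every accepted batch adds a new site, so the running time is $n^{O(gq)}$.

## Theoretical Analysis

We first recall the parameters in (1).

**Definition 1.** For $\alpha\in(0,1]$, a function $c$ is *$\alpha$-submodular* if $c(j\mid S)\ge\alpha\,c(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$. For $\kappa\le1$, it has *curvature at most $\kappa$* if $c(j\mid V\setminus j)\ge(1-\kappa)c(j)$ for all $j$.

Our main theorem needs only the following consequence.

**Definition 2.** A cost $c$ has *discount bound* $\gamma\in[0,1]$ if $c(j\mid S)\ge\gamma\,c(j)$ whenever $j\notin S$. For $\gamma>0$, put $\Lambda=(1-\gamma)/\gamma$.

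Taking $T=V\setminus j$ in Definition 1 gives the discount bound $\gamma=\alpha(1-\kappa)$. For routing costs there is also a directly checkable condition: if $d(r,j)+d(j,r)\le\Lambda w_j$ for all $j$, then $\gamma=1/(1+\Lambda)$ is a discount bound. Adding sites one at a time shows that

$$c(S\cup T)\ \ge\ c(S)+\gamma\,\sigma(T)\qquad\text{for disjoint }S,T.\tag{2}$$

In oracle mode we assume, as in (1), that $\hat c$ is $\alpha$-submodular. Put $\bar p(T)=c(T)$ in routing mode and $\bar p(j)=\hat c(j)/\alpha$ in oracle mode. In both modes,

$$p(T\mid G)\le\bar p(T),\qquad \hat c(T_1\cup\dots\cup T_k)\le\sum_i\bar p(T_i).\tag{3}$$

**Lemma 1.** *Let $H$ be a seed, and let $T_1,\dots,T_k\in\mathrm{Pool}(H)$ have union $Y$. If $\theta>0$ and $\theta\sum_i\bar p(T_i)\le B-\hat c(H)$, then*

$$f(X)\ \ge\ (1-1/g)f(H)+(1-e^{-\theta})f(Y\mid H).$$

*Proof.* Consider the run from $H$. We are done if its recorded set has value at least $f(H\cup Y)$. This covers the case $k=0$, and also the case in which no batch of positive gain remains.

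Otherwise the run accepts $U_1,\dots,U_l$ and rejects $U_{l+1}$, at prices $p_1,\dots,p_{l+1}$ whose sum exceeds $B-\hat c(H)$. Put

$$G_i=H\cup U_1\cup\dots\cup U_i,\qquad \Delta_i=f(H\cup Y)-f(G_i),\qquad P=\sum_a\bar p(T_a).$$

Then $P>0$ and $\Delta_0,\dots,\Delta_l>0$. For $1\le i\le l+1$, submodularity, the selection rule and (3) give

$$p_i\Delta_{i-1}\le p_i\sum_a f(T_a\mid G_{i-1})\le P\,f(U_i\mid G_{i-1})=P(\Delta_{i-1}-\Delta_i).$$

Hence $\Delta_i\le e^{-p_i/P}\Delta_{i-1}$, and so $\Delta_{l+1}\le e^{-\theta}f(Y\mid H)$. The rejected batch has gain at most $f(U_{l+1}\mid H)\le f(H)/g$, so $f(G_l)$ satisfies the claimed bound. ∎

Given a nonempty family $\mathcal F$ of batches, pick $H_1,\dots,H_g\in\mathcal F$ in turn, each with largest gain over the union of its predecessors. Repetition is allowed. We call $H=\bigcup_iH_i$ a *greedy start* for $\mathcal F$. For $T\in\mathcal F$, the gain $f(T\mid H)$ is at most each of these $g$ successive gains, whose sum is $f(H)$. Therefore

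$$f(T\mid H)\le f(H)/g\qquad\text{for all }T\in\mathcal F.\tag{4}$$

**Lemma 2.** *If batches $T_1,\dots,T_k$ satisfy $\sum_i\bar p(T_i)\le B$, then $f(X)\ge(1-1/e)f(\bigcup_iT_i)$.*

*Proof.* Assume $k\ge1$, and let $H$ be a greedy start for these batches. By (3), $H$ is a seed, and the unpicked batches have total $\bar p$ at most $B-\hat c(H)$. By (4) they lie in $\mathrm{Pool}(H)$. Apply Lemma 1 with $\theta=1$, and use $1-1/g\ge1-1/e$. ∎

It remains to find suitable batches inside an optimal solution. The next lemma chooses sites to delete. We choose them by cost and not by position, because a deletion may reorder the optimal tour.

**Lemma 3.** *For every $O\subseteq V$ and integer $m\ge1$, there is a partition $O=A\cup D\cup Y$ with*

$$|A|\le m-1,\qquad \sigma(Y)\le m\,\sigma(D),\qquad f(A\cup Y)\ge(1-1/m)f(O).$$

*Proof.* List $O$ so that $c(j_1)\ge c(j_2)\ge\cdots$. For $1\le a\le m$, let $D_a=\{j_i:i\equiv a \pmod m\}$. By submodularity,

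$$\sum_a f(D_a\mid O\setminus D_a)\le\sum_a f(D_a\mid D_1\cup\dots\cup D_{a-1})=f(O).$$

So some $a$ has $f(O\setminus D_a)\ge(1-1/m)f(O)$. Take $D=D_a$ and $A=\{j_i:i<a\}$, and let $Y$ be the rest. Charge each site of $Y$ to the nearest preceding member of $D$ in the list. That member costs at least as much, and it is charged at most $m-1$ times. ∎

The next lemma is where the route structure enters.

**Lemma 4.** *Let $c$ be a routing cost with discount bound $\gamma\in[0,1]$. Let $A,Y\subseteq V$ be disjoint, and let $k\ge1$ be an integer.*

*(i) $A\cup Y$ has a partition into sets $T_i$, each with at most $k$ sites of $Y$, such that*

$$\sum_ic(T_i)\le c(A\cup Y)+(1-\gamma)\,\sigma(Y)/k.$$

*(ii) If $Y\neq\emptyset$, then $Y$ has a partition into sets $T_i$ of size at most $k$ such that*

$$c(A)+\sum_ic(T_i)\le c(A\cup Y)+(1-\gamma)\Big(\sigma(Y)/k+2|A|\max_{j\in Y}c(j)\Big).$$

*Proof.* Fix an optimal tour of $A\cup Y$. To *cut* it between consecutive sites $y,z$ is to return to the depot between them. This adds

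$$\mathrm{cut}(y,z)=d(y,r)+d(r,z)-d(y,z)$$

to its length. The tour $r,y,z,r$ shows that $c(\{y,z\})\le c(y)+c(z)-\mathrm{cut}(y,z)$. By (2), $c(\{y,z\})$ is at least $c(y)+\gamma c(z)$ and at least $c(z)+\gamma c(y)$. Hence

$$\mathrm{cut}(y,z)\le(1-\gamma)\min\{c(y),c(z)\}.\tag{5}$$

Different cuts replace different legs of the tour, so their increases add.

Number the sites of $Y$ in tour order. Some residue class modulo $k$ has total singleton cost at most $\sigma(Y)/k$. Cut after each site in that class, unless it ends the tour. Each resulting trip has at most $k$ sites of $Y$, and (5) proves (i).

For (ii), also cut every remaining leg between a site of $A$ and a site of $Y$. There are at most $2|A|$ such legs, and (5) bounds each increase by $(1-\gamma)\max_{j\in Y}c(j)$. Every trip now lies within $A$ or within $Y$. By subadditivity, the trips within $A$ cost at least $c(A)$ in total. ∎

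**Theorem 1.** *Let $c$ be a routing cost with discount bound $\gamma>0$. For $\varepsilon\in(0,1)$, BCB in routing mode with $g=5$ and $q=1+\lfloor22\Lambda/\varepsilon\rfloor$ runs in time $n^{O(1+\Lambda/\varepsilon)}$ and returns a feasible $X$ with*

$$f(X)\ \ge\ (1-1/e-\varepsilon)\,\mathrm{OPT}(B).$$

*In particular, this holds with $\gamma=\alpha(1-\kappa)$ for every $\alpha$-submodular routing cost of curvature at most $\kappa<1$.*

*Proof.* Let $O$ be a nonempty optimal set.

*Case 1: $\Lambda\ge1/10$.* Apply Lemma 3 with $m=\lceil1/\varepsilon\rceil\le2/\varepsilon$, and then Lemma 4(i) with $k=\lceil m\Lambda\rceil$. By (2), the resulting partition of $A\cup Y$ satisfies

$$\sum_ic(T_i)\le c(O)-\gamma\sigma(D)+\frac{(1-\gamma)\,m}{k}\,\sigma(D)\le c(O)\le B.$$

Each part has at most $k+m-1\le m(\Lambda+1)\le22\Lambda/\varepsilon\le q$ sites. Lemma 2 now gives $f(X)\ge(1-1/e)(1-\varepsilon)f(O)$.

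*Case 2: $\Lambda<1/10$.* Here $q$ may be much smaller than $1/\varepsilon$, so we use the seed to pay for the deletion. Let $H$ be a greedy start for the family of all batches contained in $O$. Since $H\subseteq O$, it is a seed. Let $D$ consist of the $q$ sites of $O\setminus H$ with largest singleton costs, or all of them if there are fewer. Put $Y=O\setminus(H\cup D)$. By submodularity and (4),

$$f(Y\mid H)\ge f(O)-f(H)-f(D\mid H)\ge f(O)-\tfrac65f(H).\tag{6}$$

We claim that $Y$ has a partition into batches $T_i$ with

$$\sum_ic(T_i)\le(1+\varepsilon)\,(B-c(H)).\tag{7}$$

This is trivial if $Y=\emptyset$. Otherwise $|D|=q$. Since $|H|\le5q$ and $10(1-\gamma)\le\gamma$, inequality (2) gives

$$2|H|(1-\gamma)\max_{j\in Y}c(j)\le\gamma q\max_{j\in Y}c(j)\le\gamma\sigma(D)\le B-c(H\cup Y).$$

Lemma 4(ii) with $A=H$ and $k=q$ therefore yields

$$\sum_ic(T_i)\le B-c(H)+(1-\gamma)\,\sigma(Y)/q.$$

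By (2) we also have $\gamma\sigma(Y)\le B-c(H)$. As $\Lambda/q\le\varepsilon$, this proves (7).

By (4), the batches $T_i$ lie in $\mathrm{Pool}(H)$. Apply Lemma 1 with $\theta=1/(1+\varepsilon)$. The number $\rho=1-e^{-\theta}$ satisfies $1-1/e-\varepsilon\le\rho<2/3$, so (6) gives

$$f(X)\ge\tfrac45f(H)+\rho\big(f(O)-\tfrac65f(H)\big)\ge\rho f(O).\qquad∎$$

A routing cost may fail to be $\alpha$-submodular for every $\alpha>0$. In undirected graphs, curvature alone suffices if we accept an arbitrarily small budget reduction.

**Theorem 2.** *Let $c$ be an undirected routing cost of curvature at most $\kappa<1$, and let $\varepsilon>0$. BCB in routing mode with $g=3$ and $q=\lceil2/((1-\kappa)\varepsilon)\rceil$ returns a feasible $X$ with*

$$f(X)\ge(1-1/e)\,\mathrm{OPT}\big(B/(1+\varepsilon)\big).$$

*Proof.* Let $\nu_j$ be the distance from $j$ to the nearest point of $(V\setminus j)\cup\{r\}$. A detour from that point shows that

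$$(1-\kappa)c(j)\le c(j\mid V\setminus j)\le2\nu_j+w_j.$$

In any tour, the leg leaving $j$ has length at least $\nu_j$. So every set $O$ satisfies

$$c(O)\ge\sum_{j\in O}(\nu_j+w_j)\ge\tfrac12(1-\kappa)\,\sigma(O).$$

Take $O$ optimal for budget $B/(1+\varepsilon)$. Every routing cost has discount bound $0$. Lemma 4(i) with $A=\emptyset$, $Y=O$ and $k=q$ thus partitions $O$ into batches of total cost at most $c(O)+\sigma(O)/q\le(1+\varepsilon)c(O)\le B$. Apply Lemma 2. ∎

We now return to the general setting of (1). Part (a) below records what enumeration gives there: twice the factor in (1), against a budget at least as large. Part (b) is the trade-off that we will prove optimal.

**Theorem 3.** *Let $c$ be $\alpha$-submodular with curvature at most $\kappa$, and let $\hat c$ be $\alpha$-submodular with $c\le\hat c\le\psi c$. Put $\gamma=\alpha(1-\kappa)$. BCB in oracle mode returns a feasible $X$ in time $n^{O(g)}$, and:*

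*(a) $f(X)\ge(1-1/e)\,\mathrm{OPT}\Big(\dfrac{\alpha(1+\gamma(K_c-1))}{\psi K_c}B\Big)$;*

*(b) $f(X)\ge(1-e^{-\alpha\gamma/\beta})\,\mathrm{OPT}(\beta B/\psi)$ for every $\beta\in(0,1]$ with $g\ge e^{\alpha\gamma/\beta}$.*

*Proof.* In each part, let $O$ be optimal for the stated budget. That budget is at most $B$, and we may assume $O\ne\emptyset$.

(a) Let $j$ be a costliest site of $O$. By (2) and $|O|\le K_c$,

$$c(O)\ge(1-\gamma)c(j)+\gamma\sigma(O)\ge\frac{1+\gamma(K_c-1)}{K_c}\,\sigma(O).$$

Hence $\sum_{i\in O}\bar p(i)\le\psi\sigma(O)/\alpha\le B$, and Lemma 2 applies.

(b) We may assume $\gamma>0$. Let $H$ be a greedy start for the singletons of $O$. It is a seed because $\hat c(H)\le\psi c(O)\le B$. By (2) and $\beta\le1$,

$$\sum_{j\in O\setminus H}\bar p(j)\le\frac{\psi\,(c(O)-c(H))}{\alpha\gamma}\le\frac{\beta B-\hat c(H)}{\alpha\gamma}\le\frac{\beta}{\alpha\gamma}\,(B-\hat c(H)).$$

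Apply (4) and Lemma 1 with $\theta=\alpha\gamma/\beta$, noting that $1-1/g\ge1-e^{-\theta}$. ∎

## Lower Bounds

Both bounds below hold for randomized algorithms with unlimited computation that always return a feasible set. Oracles return real numbers and may be queried on infeasible sets. The proofs are in the Appendix.

**Theorem 4.** *Fix $\gamma\in(0,1)$, $\varepsilon\in(0,1/50]$, and an integer $t$ with $1\le t\le\Lambda/(600\varepsilon)$. No algorithm making $O(n^t)$ queries to $f$ guarantees expected value $(1-1/e-\varepsilon)\mathrm{OPT}(B)$ for all routing costs with discount bound $\gamma$. This holds even for an explicitly given undirected tree of depth two whose routing cost is submodular with curvature $1-\gamma$.*

The constant in $O(n^t)$ may depend on $\gamma$ and $\varepsilon$. Thus the running time in Theorem 1 cannot be replaced by $F(\gamma,\varepsilon)\,n^{O(1)}$ for any function $F$. Letting $\varepsilon$ tend to zero also shows that, for every $\gamma\in(0,1)$, polynomially many queries cannot attain the ratio $1-1/e$ itself. This contrasts with additive costs.

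**Theorem 5.** *Fix $\alpha,\beta\in(0,1]$, $\kappa\in[0,1)$, $\psi\ge1$ and $\varepsilon>0$. Under the assumptions of Theorem 3, no algorithm making polynomially many queries to $f$ and $\hat c$ guarantees expected value*

$$\big(1-e^{-\alpha^2(1-\kappa)/\beta}+\varepsilon\big)\,\mathrm{OPT}(\beta B/\psi).$$

For example, take $\alpha=\psi=\beta=1$ and $\kappa=0.9$. The best polynomial-time ratio for oracle costs is $1-e^{-0.1}\approx0.095$. For routing costs with the same parameters, every fixed ratio below $1-1/e\approx0.632$ is attainable.

## Conclusion

For routing costs with a positive discount bound, the budget reduction in the GCB guarantee can be eliminated and the ratio raised to $1-1/e-\varepsilon$. Discounts then affect only the running time, whose exponent must grow as $\Lambda/\varepsilon$ in the value-oracle model. For oracle costs, discounts lower the attainable ratio by an amount that Theorems 3 and 5 determine exactly. These are worst-case results: BCB is expensive when $\Lambda/\varepsilon$ is large, and we have not evaluated it experimentally.

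## Appendix

### Building Blocks

Fix integers $b>\tau\ge1$ and put $\delta=\tau/b$. Define

$$\varphi(x)=\begin{cases}e^{-x},&0\le x\le\delta,\\ e^{-\delta}(1+\delta-x),&\delta\le x\le1.\end{cases}$$

The second piece is the tangent to $e^{-x}$ at $\delta$. Thus $\varphi$ is positive, decreasing and convex, and $\varphi(x)\le\min\{e^{-x},\,1+\delta-x\}$.

For $z\in[0,1]^N$ and a $b$-element set $R\subseteq[N]$, let

$$\Phi_0(z)=\min\Big\{1-\delta,\ 1-e^{-\sum_uz_u/b}\Big\},$$

$$\Phi_R(z)=\min\Big\{1-\delta,\ 1-e^{-\sum_{u\notin R}z_u/b}\;\varphi\Big(\sum_{u\in R}z_u/b\Big)\Big\}.$$

**Lemma 5.**

*(i) If each $z_u(S)$ is a monotone submodular function with values in $[0,1]$ and $z_u(\emptyset)=0$, then so are $\Phi_0(z(S))$ and $\Phi_R(z(S))$.*

*(ii) If $z_u\ge x\ge0$ for all $u\in R$, then $\Phi_R(z)\ge x-\delta$.*

*(iii) Fix $z$ whose nonzero coordinates are at least $\mu>0$. For uniformly random $R$,*

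$$\Pr[\Phi_R(z)\ne\Phi_0(z)]\le\Big(\frac{b^2\ln(1/\delta)}{\mu N}\Big)^{\tau+1}.$$

*Proof.* (i) A decreasing convex function of a monotone submodular function is nonincreasing and supermodular. Suppose $F_1,F_2$ are nonnegative, nonincreasing and supermodular. Adding $j$ to $S$ decreases their product by

$$[F_1(S)-F_1(S\cup j)]\,F_2(S)+F_1(S\cup j)\,[F_2(S)-F_2(S\cup j)].$$

All four factors are nonnegative and nonincreasing in $S$. So $1-F_1F_2$ is monotone and submodular, and truncation at $1-\delta$ preserves both properties. The range and the value at $\emptyset$ are immediate.

(ii) The exponential factor is at most $1$, and the factor $\varphi$ is at most $1+\delta-x$. Also $1-\delta\ge x-\delta$.

(iii) If $\sum_uz_u\ge b\ln(1/\delta)$, both functions equal $1-\delta$, since $\varphi(x)\le e^{-x}$. Otherwise the support of $z$ has size $\ell\le b\ln(1/\delta)/\mu$. If $R$ contains at most $\tau$ support coordinates, the argument of $\varphi$ is at most $\delta$, and the functions agree. The remaining event has probability at most $\binom{\ell}{\tau+1}(b/N)^{\tau+1}$. ∎

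Both proofs use the following standard argument. Suppose random oracles differ from fixed reference oracles, on each fixed set, with probability $O(N^{-\tau-1})$. Fix the random bits of an algorithm making $O(N^\tau)$ queries, and run it on the reference oracles. By a union bound, with probability $1-O(1/N)$ the random oracles agree with them on every query and on the output. In that event the two runs coincide.

### Proof of Theorem 4

Put

$$b=\Big\lfloor\frac{2\Lambda}{289\,\varepsilon^2}\Big\rfloor,\qquad\tau=2t,\qquad\omega=\sqrt{2\Lambda/b}.$$

Since $\Lambda\ge600\varepsilon$, the number being rounded is at least $1$, so $b\ge\Lambda/(289\varepsilon^2)$. Consequently

$$\delta=\tau/b\le\varepsilon,\qquad 17\varepsilon\le\omega\le17\sqrt2\,\varepsilon<\tfrac12.$$

These parameters stay fixed as $N$ grows.

*The network.* Join the depot to $N$ hubs by edges of length $(1-\gamma)/2$. Join each hub to $N$ leaves of its own by edges of length $\gamma/2$. The sites are the $n=N^2$ leaves, and visit costs are zero. Writing $S_u$ for the part of $S$ below hub $u$,

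$$c(S)=(1-\gamma)\,|\{u:S_u\ne\emptyset\}|+\gamma|S|.$$

For $N\ge2$ this is submodular with curvature $1-\gamma$. Set $B=(1-\gamma)b+\gamma b^2=\gamma b^2(1+\omega^2/2)$.

*The objective.* Choose a uniformly random set $R$ of $b$ hubs. For each $u\in R$, independently choose a uniformly random set $R_u$ of $b$ leaves below $u$. Let $z^0_u(S)=\Phi_0(\mathbf 1_{S_u})$. Let $z_u(S)=\Phi_{R_u}(\mathbf 1_{S_u})$ for $u\in R$, and $z_u=z^0_u$ otherwise. Define

$$f(S)=\Phi_R(z(S)),\qquad f_0(S)=\Phi_0(z^0(S)).$$

Both are monotone and submodular by Lemma 5(i). The set $\bigcup_{u\in R}R_u$ costs exactly $B$, and two applications of Lemma 5(ii) give it value at least $1-2\delta$. Hence

$$(1-1/e-\varepsilon)\,\mathrm{OPT}(B)\ge1-1/e-3\varepsilon.\tag{8}$$

*Agreement.* Fix $S$. Conditional on $R$, Lemma 5(iii) at the $b$ chosen hubs shows that $z(S)=z^0(S)$ except with probability $O(N^{-\tau-1})$. The vector $z^0(S)$ does not depend on $R$, and its nonzero coordinates are at least $\min\{1-\delta,1-e^{-1/b}\}$. One more application of Lemma 5(iii) gives

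$$\Pr[f(S)\ne f_0(S)]=O(N^{-\tau-1}),$$

uniformly in $S$. Since $n^t=N^\tau$, the output $X$ satisfies $f(X)=f_0(X)$ with probability $1-O(1/N)$.

*The reference optimum.* Let $S$ be feasible, and write $x_u=z^0_u(S)$ and $y_u=|S_u|/b$. Since $x_u\le1-e^{-y_u}$, we have $y_u\ge-\ln(1-x_u)\ge x_u+x_u^2/2$. A hub with $S_u\ne\emptyset$ therefore contributes

$$\gamma b\,(\omega^2/2+y_u)\ \ge\ \gamma b\,\big(x_u+(\omega^2+x_u^2)/2\big)\ \ge\ \gamma b\,(1+\omega)\,x_u$$

to $c(S)$. Summing over hubs and using $\omega\le1/2$,

$$\frac1b\sum_ux_u\le\frac{1+\omega^2/2}{1+\omega}\le1-\frac\omega2.$$

It follows that

$$f_0(S)\le1-e^{-1+\omega/2}\le1-\frac1e-\frac{\omega}{2e}\le1-\frac1e-3.1\varepsilon.$$

As $f\le1$, averaging gives a fixed instance on which the expected output value is at most $1-1/e-3.1\varepsilon+O(1/N)$. For large $N$ this is below the right side of (8). ∎

### Proof of Theorem 5

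Suppose the algorithm makes $O(n^\tau)$ queries, with $\tau\ge1$ an integer. Let $b>\tau$ be a constant, and put

$$\gamma=\alpha(1-\kappa),\qquad M=1/\alpha,\qquad B=(\gamma b+M\tau)/\beta,\qquad L=\lceil\alpha B\rceil+2.$$

Take $V=[N]$ with $N\ge L+b+2$, and a uniformly random $b$-element set $R\subseteq V$. Define $f_R(S)=\Phi_R(\mathbf 1_S)$ and

$$h_R(S)=\min\big\{L,\ |S\setminus R|+\min\{|S\cap R|,\tau\}\big\},$$

$$c_R(S)=\gamma|S|+(M-\gamma)h_R(S)-(M-1)\mathbf 1[S\ne\emptyset]+(1-\kappa-\gamma)\mathbf 1[S=V].$$

The reference functions $f_0$ and $c_0$ use $\Phi_0$ and $h_0(S)=\min\{L,|S|\}$ instead.

*Validity.* The function $h_R$ is submodular with marginals in $\{0,1\}$, and $h_R(V\setminus j)=L$. Thus $c_R(j)=1$ and $c_R(j\mid V\setminus j)=1-\kappa$. For all other $S$ not containing $j$,

$$c_R(j\mid S)=\gamma+(M-\gamma)\,h_R(j\mid S),$$

which lies in $[\gamma,M]$ and is nonincreasing in $S$. Since $1=\alpha M$ and $\gamma=\alpha(1-\kappa)$, the cost $c_R$ is monotone and $\alpha$-submodular, with curvature $\kappa$. The same holds for $c_0$.

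Give the algorithm $f_R$ and $\hat c=c_R$. These oracles are consistent with $c=c_R$, so the output must satisfy $c_R(X)\le B$. They are also consistent with $c=c_R/\psi$, which we take as the true cost. Since $c_R(R)\le\gamma b+M\tau=\beta B$, Lemma 5(ii) gives

$$\mathrm{OPT}(\beta B/\psi)\ge1-\tau/b.$$

*Agreement.* We have $h_R(S)=h_0(S)$ whenever $|S|\ge L+b$ or $|S\cap R|\le\tau$. For a fixed $S$, the costs therefore differ with probability at most $((L+b)b/N)^{\tau+1}$. Lemma 5(iii) gives a bound of the same order for the objectives. So, with probability $1-O(1/N)$, the output satisfies $f_R(X)=f_0(X)$ and $c_0(X)=c_R(X)\le B$.

*The reference optimum.* We have $c_0(X)\ge M(\min\{L,|X|\}-1)$ and $L>\alpha B+1$. Hence $c_0(X)\le B$ forces $|X|\le\alpha B+1$, and

$$f_0(X)\le1-\exp\Big(-\frac{\alpha\gamma}{\beta}-\frac{\tau/\beta+1}{b}\Big).$$

Take $b$ and then $N$ sufficiently large, and average over $R$. This yields an instance on which the expected ratio is below $1-e^{-\alpha\gamma/\beta}+\varepsilon$. ∎

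### Routes without a Depot

**Proposition 1.** *In an undirected graph, let $c(S)$ be the total visit cost of $S$ plus the length of a shortest walk through $S$ with free endpoints. If $c$ is $\alpha$-submodular with curvature at most $\kappa<1$, then for $\varepsilon\in(0,1)$ a feasible set of value $(1-1/e-\varepsilon)\mathrm{OPT}(B)$ can be found in time $n^{O(1/(\alpha^2(1-\kappa)\varepsilon))}$. The same holds for closed walks without a depot.*

*Proof.* Put $\gamma=\alpha(1-\kappa)$, $m=\lceil1/\varepsilon\rceil$ and $k=\lceil2m/(\alpha\gamma)\rceil$. We may assume $\mathrm{OPT}(B)>0$. Apply Lemma 3 to an optimal set, and let $r$ be the first site of an optimal walk for $A\cup Y$.

A detour from a site $y\ne r$ to $r$ and back has length $2d(r,y)\le2c(y\mid\{r\})\le2c(y)/\alpha$. Number the sites of $Y$ along the walk, and insert such a detour after each site in the residue class modulo $k$ of least total singleton cost. The added length is at most $2\sigma(Y)/(\alpha k)\le\gamma\sigma(D)$. By (2), the new walk, with its visit costs, costs at most $B$. It consists of closed trips from $r$ followed by one final trip, each serving at most $k+m$ sites.

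Enumerate $r$ and the final trip, with site set $Z$ and cost $\ell\le B$. For each choice, run BCB in routing mode with depot $r$, objective $f(\cdot\mid Z)$, budget $B-\ell$, $g=3$ and $q=k+m$. Appending the final trip gives a feasible set $X\cup Z$. For the correct choice, Lemma 2 yields

$$f(X\cup Z)\ge f(Z)+(1-1/e)\,f(A\cup Y\mid Z)\ge(1-1/e)(1-\varepsilon)\,\mathrm{OPT}(B).$$

Return the best set found. ∎
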